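# Linear lower bound on the collapse level of the PPT entanglement cost hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-error entanglement cost under positive partial transpose (PPT) operations is the common limit of two hierarchies of semi-definite programs, one of lower bounds and one of upper bounds. On a system of total dimension $D=d_Ad_B$, both are exact by level $\lfloor D/2\rfloor+1$. Published examples force only logarithmically many levels of the lower hierarchy, and leave open whether a fixed level of the upper one suffices in all dimensions. We show that the linear bound is tight up to a constant factor when $d_A,d_B\ge57$: there is a state on which both hierarchies need at least $\lfloor d_A/57\rfloor\lfloor d_B/57\rfloor-2$ levels. The number of levels is therefore not bounded by any function of the smaller local dimension. If that dimension is fixed and at least $57$, and the other is unrestricted, the worst-case convergence is exponential and no faster. We also give a qubit–qutrit state whose cost exceeds its logarithmic negativity, which fixes the collapse level of the lower hierarchy on all qubit–qudit systems.

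---

***Introduction.***— Operational entanglement measures are defined through a limit of infinitely many copies, and very few of them can be evaluated. The zero-error entanglement cost under PPT operations is an exception. Lami, Mele and Regula [1] enclosed it between two converging hierarchies of semi-definite programs (SDPs), and so obtained a polynomial-time algorithm for it. Each level adds one matrix variable, so the size of the resulting formula is set by the number of levels.

The evidence in [1] suggested that this number is small. The error decays exponentially with the level, at a rate controlled by the smaller local dimension alone. One level is exact whenever a party holds a qubit, however large the other system is. Numerical tests led to the conjecture that level two of the lower hierarchy is always exact. That conjecture is false [2], but the hierarchies do terminate in every finite dimension [3]. The known lower and upper bounds on the terminating level are exponentially far apart.

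Here we close this gap up to a constant factor, for local dimensions at least $57$. We construct states in which correcting the negativity of one small block creates negativity in the next block. The optimal solution has to visit the blocks one at a time, and a constant fraction of the Hilbert space can be filled with them.

***Zero-error PPT entanglement cost.***— Let $\Gamma$ denote partial transposition on $B$, and write $Z^\Gamma=\Gamma(Z)$. A channel $\Lambda$ is PPT if $\Gamma\circ\Lambda\circ\Gamma$ is also a channel [4]. The cost $E(\rho)\equiv E^{\rm exact}_{c,\rm PPT}(\rho)$ is the infimum of the rates $R$ such that, for all large $n$, some PPT channel turns $\lfloor Rn\rfloor$ ebits exactly into $\rho^{\otimes n}$.

With $S_{-1}=\rho$, the hierarchies of [1] are

$$
\begin{aligned}
\chi_p(\rho)&=\min\{\operatorname{Tr}S_p:\ -S_i\le S_{i-1}^\Gamma\le S_i\ \ (0\le i\le p)\},\\
\kappa_q(\rho)&=\min\{\operatorname{Tr}S_{q-1}:\ -S_i\le S_{i-1}^\Gamma\le S_i\ \ (0\le i< q),\ \ S_{q-1}^\Gamma\ge0\},
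\end{aligned}\tag{1}
$$

for $p\ge0$ and $q\ge1$. Put $E_{\chi,p}=\log_2\chi_p$ and $E_{\kappa,q}=\log_2\kappa_q$. The first sequence is non-decreasing and the second is non-increasing. For $d=\min\{d_A,d_B\}\ge2$ and $q\geq1$, it is proved in [1] that

$$
E_{\chi,q}\le E\le E_{\kappa,q}\le E_{\chi,q}+\log_2\frac1{1-(1-2/d)^q}.\tag{2}
$$

Define the **collapse level** $p_\chi(d_A,d_B)$ as the least $p$ such that $E_{\chi,p}=E$ on all states on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$. Define $p_\kappa(d_A,d_B)$ in the same way for the $\kappa$-hierarchy.

***Prior work.***— The bottom level $E_{\chi,0}$ is the logarithmic negativity $E_N$ [5]. Audenaert, Plenio and Eisert showed that it equals the cost when $|\rho^\Gamma|^\Gamma\ge0$ [6], and Ishizaka proved this condition for all two-qubit states [7]. Wang and Wilde introduced $E_{\kappa,1}$ and identified the cost with its regularisation [8]. Ref. [1] proves that $p_\chi(2,n)\le1$, and asks whether $E_N$ is already exact on those systems. Song, Zong and Yang proved that $p_\chi(3,3)\le2$ [9].

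Two recent results are closest to ours. Brinster, Kondra, Kampermann, Bruß and Wyderka [2] found, for each $m\ge3$, a state on $\mathbb C^{2^m}\otimes\mathbb C^{2^m}$ with $\chi_{m-2}<\chi_{m-1}$. This gives $p_\chi(d,d)\ge\lfloor\log_2d\rfloor-1$ for $d\ge 8$. Both local dimensions grow in their family. They note that it does not rule out a collapse of the $\kappa$-hierarchy at a fixed level, and leave that question open.

In the other direction, Mele, Sen and Lami [3, Theorem 1 and its proof] showed that

$$
p_\chi(d_A,d_B)\le\lfloor D/2\rfloor,\qquad p_\kappa(d_A,d_B)\le\lfloor D/2\rfloor+1,\qquad D=d_Ad_B.\tag{3}
$$

***Main results.***— One state keeps both hierarchies away from the cost for a number of levels proportional to $D$.

**Theorem 1** (States that need many levels). *There is an absolute constant $\gamma\in(0,1)$ with the following property. Suppose that*

$$
\ell:=\lfloor d_A/57\rfloor\,\lfloor d_B/57\rfloor\ge3 .
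$$

*Then there is a state $\rho$ on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$ such that*

$$
E_{\chi,q-1}(\rho)+\gamma^q\ \le\ E(\rho)\ \le\ E_{\kappa,q}(\rho)-\gamma^q\qquad(1\le q\le\ell-2),\tag{4}
$$

*while $E_{\chi,\ell-1}(\rho)=E(\rho)=E_{\kappa,\ell-1}(\rho)$. Moreover, for all $n\ge1$ and $1\le q\le\ell-2$,*

$$
\tfrac1nE_{\chi,q-1}(\rho^{\otimes n})<E(\rho)<\tfrac1nE_{\kappa,q}(\rho^{\otimes n}).\tag{5}
$$

The proof is outlined in the End Matter and given in full in the Supplemental Material. By (5), no finite number of copies makes up for the missing levels. All quantities in (4) are continuous in the state [1], so the gaps persist on an open set of states.

For $d_A,d_B\geq57$ we have $\ell\ge D/113^2$. Combining Theorem 1 with (3) therefore determines the order of both collapse levels.

**Corollary 2** (Collapse level). *For all $d_A,d_B\ge57$,*

$$
\ell-2\le p_\chi(d_A,d_B)\le\lfloor D/2\rfloor,\qquad \ell-1\le p_\kappa(d_A,d_B)\le\lfloor D/2\rfloor+1 .
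$$

*Hence both collapse levels are $\Theta(d_Ad_B)$, uniformly over this range.*

On $\mathbb C^d\otimes\mathbb C^d$ this raises the lower bound of [2] from order $\log d$ to order $d^2$. It also answers their question about the $\kappa$-hierarchy: no fixed level is exact for all states. Finally, $p_\chi(57,n)$ and $p_\kappa(57,n)$ grow linearly in $n$. The qubit–qudit formula of [1], whose level is independent of the larger system, thus has no analogue within these hierarchies for any fixed $d\ge57$.

The quantitative gap in (4) shows that the exponential form of (2) is also necessary.

**Corollary 3** (Speed of convergence). *Fix $d\ge57$ and $q\ge1$. Taking suprema over all $d_B\ge d$ and all states on $\mathbb C^d\otimes\mathbb C^{d_B}$,*

$$
\gamma^{q+1}\ \le\ \sup\,(E-E_{\chi,q}),\ \ \sup\,(E_{\kappa,q}-E)\ \le\ \log_2\frac1{1-(1-2/d)^q}.
$$

*For fixed $d\ge 57$, each hierarchy therefore needs $\Theta(\log(1/\varepsilon))$ levels to guarantee additive error $\varepsilon$ for all $d_B$.*

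The upper bound is (2). The lower bound is (4) with $d_B\ge57(q+3)$.

Our last result answers the qubit–qudit question of [1].

**Proposition 4** (Qubit–qutrit example). *Let $|u\rangle=|01\rangle+|10\rangle$ and $|v\rangle=|11\rangle+|12\rangle$. The state $\tau=\frac14(|u\rangle\langle u|+|v\rangle\langle v|)$ satisfies $|\tau^\Gamma|^\Gamma\not\ge0$ and $E_N(\tau)<E(\tau)$. Hence $p_\chi(2,n)=1$ for all $n\ge3$.*

***Discussion and conclusions.***— Once both local dimensions are at least $57$, the number of levels needed for the exact cost is proportional to the total dimension. By contrast, (2) shows that the number needed for a fixed accuracy is bounded in terms of the smaller dimension alone. Our states reconcile the two facts: every level contributes, but the contributions decay geometrically.

Two gaps remain. For large local dimensions the constant in front of $D$ lies between $1/3249$ and $1/2$. We also do not know whether the collapse level grows with $d_B$ when $3\le d_A\le56$. Our bounds concern the hierarchies (1), and do not exclude a shorter SDP of another form.

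---

## End Matter

We extend $\chi_p$, $\kappa_q$ and $\chi_\infty:=2^E$ to all positive semi-definite operators by homogeneity. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$. Partial transposition preserves the trace and the Hilbert–Schmidt inner product.

***Chains.***— A **primal chain** of length $r$ for $\rho\ge0$ is a sequence of Hermitian operators $S_{-1}=\rho,S_0,\dots,S_r$ obeying $-S_i\le S_{i-1}^\Gamma\le S_i$. A **dual chain** is a sequence $X_{-1},\dots,X_r$ obeying the same inequalities, with $X_r=\mathbb 1$. The inequalities say that the operators

$$
\begin{aligned}
P_i&=\tfrac12(S_i+S_{i-1}^\Gamma),& N_i&=\tfrac12(S_i-S_{i-1}^\Gamma),\\
V_i&=\tfrac12(X_i+X_{i-1}^\Gamma),& W_i&=\tfrac12(X_i-X_{i-1}^\Gamma)
\end{aligned}
$$

are positive semi-definite for $0\le i\le r$. The $V_i,W_i$ are the dual variables of [1]. We call $N_i$ the **correction** at level $i$. It raises the trace by $\operatorname{Tr}S_i-\operatorname{Tr}S_{i-1}=2\operatorname{Tr}N_i$.

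The next lemma is a quantitative form of complementary slackness. It shows that one optimal chain with a late correction bounds both hierarchies.

**Lemma 5** (Certificate). *Consider a primal chain for $\rho$ and a dual chain, both of length $r\ge1$. Suppose that $N_r=0$ and that, for some $M\ge1$ and all $0\le i\le r$,*

$$
N_iV_i=0,\qquad P_iW_i=0,\qquad M^{-1}\mathbb 1\le X_i\le M\mathbb 1 .
$$

*Then $\chi_r=\kappa_r=\chi_\infty=\operatorname{Tr}S_r$ on $\rho$. For $1\le q\le r$,*

$$
\chi_\infty-\chi_{q-1}\ge2\operatorname{Tr}N_q,\qquad
\kappa_q(\kappa_q-\chi_\infty)\ge\frac{\|N_q\|_2^2}{2M^3(1+2M^2)^{2q}}.\tag{6}
$$

***Cells and links.***— A **cell** is a copy of $\mathbb C^{57}\otimes\mathbb C^{57}$, spanned by a group of $57$ basis vectors of Alice and a group of $57$ basis vectors of Bob. Split each group according to

$$
\mathbb C^{57}=\mathbb C^6\oplus\mathbb C^6\oplus(\mathbb C^3)^{\oplus15},
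$$

and label the summands $\mathsf a,\mathsf b,\mathsf c_1,\dots,\mathsf c_{15}$. A product of two summands is a **rectangle**. The $17$ rectangles whose two labels agree are the **tiles**. Let $\mathcal T$ be the span of the tiles and $\mathcal I$ its orthogonal complement in the cell.

A **link** is an ordered pair of distinct cells, called left and right, that share either Alice's group or Bob's group. An operator $Z$ on their tiles $\mathcal T\oplus\mathcal T$ decomposes as

$$
Z=(Z_{\rm L}\oplus Z_{\rm R})+Z_{\rm o}.
$$

Here $Z_{\rm L}$ and $Z_{\rm R}$ collect the matrix elements within single tiles of the left and right cell. The remainder $Z_{\rm o}$ collects those between different tiles. We regard $Z_{\rm L}$ and $Z_{\rm R}$ as operators on a standard cell, so that either can be placed on either side. They remain tile-diagonal under $\Gamma$, and they are positive semi-definite if $Z$ is.

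Call $Z$ **admissible** if it has no matrix elements between a left tile and the right tile with the same label. In that case

$$
Z_{\rm o}^\Gamma\ \text{ is supported on }\ \mathcal I\oplus\mathcal I.\tag{7}
$$

Indeed, $\Gamma$ sends $|ij\rangle\langle i'j'|$ to $|ij'\rangle\langle i'j|$. The cells share a group, so $|ij'\rangle$ and $|i'j\rangle$ lie in the two cells. Each of them carries two different labels. This way of tracking matrix elements is familiar from grid states [10].

The main step is to construct operators on a single link that can be repeated indefinitely.

**Proposition 6** (A repeatable link). *There are $\lambda\in(0,1)$ and admissible positive semi-definite operators $W,N,Q,Q'$ on $\mathcal T\oplus\mathcal T$, with $N\ne0$, such that the following hold for $Y:=\mathbb 1\oplus(\mathbb 1-2W_{\rm L}^\Gamma)$.*

- **(D1)** $\ Y-2W-(2W_{\rm R}^\Gamma\oplus0)>0$.
- **(D2)** $\ \|W_{\rm o}^\Gamma\|<\frac12$, *whichever group the cells share.*
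- **(D3)** $\ Y>0$, $\ Y-W\ge0$, *and* $(Y-W)N=0$.
- **(P1)** $\ QW=0$ *and* $(Q+N)_{\rm R}^\Gamma=\lambda\,(Q-N)_{\rm L}$.
- **(P2)** $\ Q-N-(2\lambda^{-1}N_{\rm R}^\Gamma\oplus0)\ge0$.
- **(P3)** $\ Q+N+(0\oplus2\lambda N_{\rm L}^\Gamma)\ge0$.
- **(P4)** $\ Q'W=0$, $\ Q'_{\rm L}=Q_{\rm L}$, *and (P2) holds with $Q'$ in place of $Q$. Also $(Q'\pm N)_{\rm R}^\Gamma\ge0$ and $(Q'+N)_{\rm R}^\Gamma W_{\rm L}=0$.*

The correction $N$ has rank $16$. Tile $\mathsf a$ turns fifteen corrections on its antisymmetric subspace into one maximally entangled correction at the next level. Tile $\mathsf b$ does the reverse, so the rank does not decay from link to link. Each of the fifteen vectors has most of its weight on a tile $\mathsf c_k$, which is what allows (D1) to hold. A small component of the sixteenth vector on those tiles then secures (P3).

*Proof sketch of Theorem 1.* The $\ell$ cells form a rectangular array. Traverse it row by row in alternating directions, so that consecutive cells form links. At level $i$, place the correction $\lambda^iN$ and the dual variable $W$ on link $i$. Condition (P1) lets the links be glued into a single state, and $Q'$ closes the last link. The other conditions give positivity on each link before, at and after its own level. The terms displaced by (7) land in the spaces $\mathcal I$, where there is room to absorb them. Lemma 5 then applies with $N_q\ne0$ for all $q\le\ell-2$. ∎

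---

# Supplemental Material

## I. Certificates: proof of Lemma 5

For any primal chain and any dual chain,

$$
\begin{aligned}
\operatorname{Tr}S_iX_i-\operatorname{Tr}S_{i-1}X_{i-1}
&=\operatorname{Tr}(P_i+N_i)(V_i+W_i)-\operatorname{Tr}(P_i-N_i)(V_i-W_i)\\
&=2\operatorname{Tr}N_iV_i+2\operatorname{Tr}P_iW_i .
\end{aligned}
$$

Summing over $i$ gives

$$
\operatorname{Tr}S_r-\operatorname{Tr}\rho X_{-1}=2\sum_{i=0}^r\big(\operatorname{Tr}N_iV_i+\operatorname{Tr}P_iW_i\big)\ge0.\tag{S1}
$$

Iterating the definitions also gives

$$
P_i=\Gamma^{i+1}(\rho)+N_i+2\sum_{0\le j<i}\Gamma^{i-j}(N_j),\qquad
V_i=\mathbb 1-W_i-2\sum_{i<j\le r}\Gamma^{j-i}(W_j).\tag{S2}
$$

Conversely, suppose that $N_i,W_i\ge0$ are given and that the operators (S2) are positive semi-definite. Then $S_i=P_i+N_i$ and $X_i=V_i+W_i$, with $S_{-1}=\rho$ and $X_{-1}=(V_0-W_0)^\Gamma$, form a primal and a dual chain.

*Proof of Lemma 5.* The given pair has equality in (S1), and every other primal chain obeys (S1) with the same dual chain. Hence $\chi_r=\operatorname{Tr}S_r=\operatorname{Tr}\rho X_{-1}$. Since $N_r=0$, we have $S_{r-1}^\Gamma=S_r\ge0$, so $\kappa_r\le\operatorname{Tr}S_r$. By (2), $\chi_r=\chi_\infty=\kappa_r$.

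The first bound in (6) follows from

$$
\chi_{q-1}\le\operatorname{Tr}S_{q-1}=\operatorname{Tr}S_q-2\operatorname{Tr}N_q\le\chi_\infty-2\operatorname{Tr}N_q .
$$

For the second, take an optimiser $S'_0,\dots,S'_{q-1}$ for $\kappa_q$. Extend it to length $r$ by setting $S'_i=(S'_{i-1})^\Gamma$ for $i\ge q$. This is a primal chain with $N'_q=0$ and $\operatorname{Tr}S'_r=\kappa_q$.

Put $\eta=\kappa_q-\chi_\infty$. By (S1), both $\operatorname{Tr}N'_iV_i$ and $\operatorname{Tr}P'_iW_i$ are at most $\eta/2$. For $A,B\ge0$ one has $\|AB\|_2^2\le\|A\|\,\|B\|\operatorname{Tr}AB$. Since $\|N'_i\|,\|P'_i\|\le\kappa_q$ and $\|V_i\|,\|W_i\|\le M$, we obtain

$$
\|N'_iV_i\|_2,\ \|P'_iW_i\|_2\le\sqrt{M\kappa_q\eta/2}.
$$

Let $\Delta_i=N'_i-N_i$. Using (S2) and $N_iV_i=P_iW_i=0$, we find

$$
\Delta_iX_i=\Delta_iV_i+\Delta_iW_i=N'_iV_i+P'_iW_i-2\sum_{j<i}\Gamma^{i-j}(\Delta_j)\,W_i .
$$

As $\|X_i^{-1}\|\le M$, it follows that

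$$
\|\Delta_i\|_2\le\sqrt{2M^3\kappa_q\eta}+2M^2\sum_{j<i}\|\Delta_j\|_2 .
$$

By induction, $\|\Delta_i\|_2\le\sqrt{2M^3\kappa_q\eta}\,(1+2M^2)^i$. Taking $i=q$, where $\Delta_q=-N_q$, proves the claim. ∎

## II. The link: proof of Proposition 6

### A. Notation

On $\mathbb C^m\otimes\mathbb C^m$, let $|\Phi\rangle=m^{-1/2}\sum_i|ii\rangle$ and $\Phi=|\Phi\rangle\langle\Phi|$. Let $F$ be the swap and $\Pi_\pm=(\mathbb 1\pm F)/2$. We use the standard relations between isotropic and Werner operators [11],

$$
\Phi^\Gamma=\frac Fm,\qquad \Pi_\pm^\Gamma=\frac{\mathbb 1\pm m\Phi}2 .
$$

For $m=6$, let $|e_1\rangle,\dots,|e_{15}\rangle$ be an orthonormal basis of the antisymmetric subspace. For $m=3$, let

$$
|\psi\rangle=\tfrac1{\sqrt3}\big(|01\rangle+|12\rangle+|20\rangle\big),\qquad\psi=|\psi\rangle\langle\psi| .
$$

This vector is orthogonal to $|\Phi\rangle$. Every off-diagonal term of $\psi^\Gamma$ has a bra or a ket of the form $|ii\rangle$, which $\Pi_-$ annihilates. The diagonal terms contribute $\frac13\cdot\frac12$ on each singlet. Thus

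$$
\Pi_-\psi^\Gamma\Pi_-=\tfrac16\Pi_- .\tag{S3}
$$

We write $(A;A';A'')$ for the tile-diagonal operator equal to $A$ on $\mathsf a$, to $A'$ on $\mathsf b$, and to $A''$ on every $\mathsf c_k$. Subscripts such as $\mathsf a{\rm L}$ specify a tile of the link. Let $C$ project onto all right $\mathsf c$-tiles, and let $C_-$ project onto their antisymmetric subspaces.

We fix three parameters in order: a small $\delta>0$, then a small $\lambda>0$, then a large $s$.

### B. The dual operators

Put $|\bar\psi\rangle=15^{-1/2}\sum_k|\psi\rangle_{\mathsf c_k{\rm L}}$. Define sixteen orthonormal vectors by

$$
\begin{aligned}
|g_0\rangle&=\sqrt{1-2\delta}\,|\Phi\rangle_{\mathsf a{\rm L}}+\sqrt\delta\,|\bar\psi\rangle+\sqrt\delta\,|\Phi\rangle_{\mathsf b{\rm R}},\\
|g_k\rangle&=\sqrt\delta\,|e_k\rangle_{\mathsf b{\rm L}}+\sqrt{\tfrac56-\delta}\;|\Phi\rangle_{\mathsf c_k{\rm L}}+\sqrt{\tfrac16}\;|e_k\rangle_{\mathsf a{\rm R}}\qquad(1\le k\le15).
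\end{aligned}\tag{S4}
$$

Let $\mathcal E_k$ be the span of the three unit vectors displayed in $|g_k\rangle$. We call these its first, second and third **components**. The sixteen spaces $\mathcal E_k$ are orthogonal to each other and to the range of $C$.

The projector $G=\sum_{k=0}^{15}|g_k\rangle\langle g_k|$ has

$$
G_{\rm L}=\Big((1-2\delta)\Phi;\ \ \delta\Pi_-;\ \ (\tfrac56-\delta)\Phi+\tfrac\delta{15}\psi\Big).
$$

Set $Y=\mathbb 1\oplus(\mathbb 1-2G_{\rm L}^\Gamma)$. Explicitly,

$$
Y_{\rm R}=\Big(\mathbb 1-\tfrac{1-2\delta}3F;\ \ (1-\delta)\mathbb 1+6\delta\Phi;\ \ \mathbb 1-(\tfrac59-\tfrac{2\delta}3)F-\tfrac{2\delta}{15}\psi^\Gamma\Big),
$$

so $Y>0$ for small $\delta$. Every component is an eigenvector of $Y$. The eigenvalue is $1$ for the left components, $1+5\delta$ for $|\Phi\rangle_{\mathsf b{\rm R}}$, and $(4-2\delta)/3$ for $|e_k\rangle_{\mathsf a{\rm R}}$. Hence the vectors

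$$
|w_k\rangle=Y^{1/2}|g_k\rangle,\qquad|n_k\rangle=Y^{-1/2}|g_k\rangle
$$

lie in $\mathcal E_k$ and agree with $|g_k\rangle$ on the left cell. With $\nu=\delta/30$, define

$$
W=\sum_{k=0}^{15}|w_k\rangle\langle w_k|+\tfrac{10}{13}C_-,\qquad
N=|n_0\rangle\langle n_0|+\nu\sum_{k=1}^{15}|n_k\rangle\langle n_k| .\tag{S5}
$$

Both are admissible, by inspection of (S4). Since $W_{\rm L}=G_{\rm L}$, the operator $Y$ is the one in Proposition 6.

Conditions (D1) and (D2) are strict inequalities, and the operators in them are continuous in $\delta$. It therefore suffices to check them at $\delta=0$. There,

$$
|w_0\rangle=|\Phi\rangle_{\mathsf a{\rm L}},\qquad
|w_k\rangle=\sqrt{\tfrac56}\,|\Phi\rangle_{\mathsf c_k{\rm L}}+\sqrt{\tfrac29}\,|e_k\rangle_{\mathsf a{\rm R}},\qquad
W_{\rm R}=\big(\tfrac29\Pi_-;\ 0;\ \tfrac{10}{13}\Pi_-\big).
$$

*Condition (D1).* At $\delta=0$, the operator $Y-(2W_{\rm R}^\Gamma\oplus0)$ equals

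$$
\Big(\tfrac79\mathbb 1+\tfrac43\Phi;\ \ \mathbb 1;\ \ \tfrac3{13}\mathbb 1+\tfrac{30}{13}\Phi\Big)\ \oplus\ \Big(\tfrac23\Pi_++\tfrac43\Pi_-;\ \ \mathbb 1;\ \ \tfrac49\Pi_++\tfrac{14}9\Pi_-\Big).
$$

This is positive definite. Subtracting $2W$ changes it only on the following invariant subspaces.

- On $|\Phi\rangle_{\mathsf a{\rm L}}$ the eigenvalue becomes $\frac{19}9-2=\frac19$.
- On the range of $C_-$ it becomes $\frac{14}9-\frac{20}{13}=\frac2{117}$.
- On the span of $|\Phi\rangle_{\mathsf c_k{\rm L}}$ and $|e_k\rangle_{\mathsf a{\rm R}}$ we obtain the matrix

$$
\begin{pmatrix}\frac{33}{13}-\frac53&-2\sqrt{5/27}\\[2pt]-2\sqrt{5/27}&\frac43-\frac49\end{pmatrix}.
$$

Its diagonal entries are $\frac{34}{39}$ and $\frac89$, and its determinant is $\frac{272}{351}-\frac{260}{351}>0$. This proves (D1).

*Condition (D2).* At $\delta=0$,

$$
W_{\rm o}=\sqrt{5/27}\,\sum_{k=1}^{15}(U_k+U_k^\dagger),\qquad U_k=|\Phi\rangle_{\mathsf c_k{\rm L}}\langle e_k|_{\mathsf a{\rm R}} .
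$$

The operator $U_k^\Gamma$ maps a rectangle with labels $(\mathsf a,\mathsf c_k)$ to one with labels $(\mathsf c_k,\mathsf a)$. These thirty rectangles are mutually orthogonal, whichever group the cells share. Also $\|U_k^\Gamma\|\le\|U_k\|_2=1$. Hence $\|W_{\rm o}^\Gamma\|\le\sqrt{5/27}<\frac12$.

*Condition (D3).* Now let $\delta>0$ be small. Both $Y$ and $W$ commute with $C$. On the range of $C$, positivity of $Y-W$ follows from (D1). On its complement,

$$
Y-W=Y^{1/2}(\mathbb 1-G)Y^{1/2}\ge0,
$$

and this operator annihilates every $|n_k\rangle$. This proves (D3).

### C. The primal operators

Let $\Omega_k$ project onto the orthogonal complement of $|w_k\rangle$ in $\mathcal E_k$, and put

$$
\Omega=\Omega_0+2\sum_{k=1}^{15}\Omega_k .
$$

The orthogonal complement of $\bigoplus_k\mathcal E_k\oplus\operatorname{ran}C_-$ in $\mathcal T\oplus\mathcal T$ is the direct sum of the ranges of seven projectors:

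$$
\begin{gathered}
J_1=(\mathbb 1-\Phi)_{\mathsf a{\rm L}},\qquad J_2=(\Pi_+)_{\mathsf b{\rm L}},\qquad J_3=\sum_k\psi_{\mathsf c_k{\rm L}}-|\bar\psi\rangle\langle\bar\psi|,\\
J_4=\sum_k(\mathbb 1-\Phi-\psi)_{\mathsf c_k{\rm L}},\qquad J_5=(\Pi_+)_{\mathsf a{\rm R}},\qquad J_6=(\mathbb 1-\Phi)_{\mathsf b{\rm R}},\qquad J_7=C-C_- .
\end{gathered}
$$

We take

$$
Q=s\,\Omega+\sum_{j=1}^7t_jJ_j .\tag{S6}
$$

For all real coefficients, this operator is admissible and satisfies $QW=0$.

Let $\alpha_1^\pm,\alpha_2^\pm,\alpha_3^\pm$ be the diagonal entries of $s\Omega\pm N$ on the three components of $|g_0\rangle$. Let $\beta_1^\pm,\beta_2^\pm,\beta_3^\pm$ be those on the components of $|g_k\rangle$, which are the same for all $k\ge1$. Each entry is an affine function of $s$. Its slope is positive, because for $\delta>0$ no $|w_k\rangle$ is parallel to one of its components.

*Condition (P1).* Taking tile-diagonal parts gives

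$$
\begin{aligned}
(Q-N)_{\rm L}&=\Big(\alpha_1^-\Phi+t_1(\mathbb 1-\Phi);\ \ \beta_1^-\Pi_-+t_2\Pi_+;\ \ \beta_2^-\Phi+\tfrac{\alpha_2^-+14t_3}{15}\psi+t_4(\mathbb 1-\Phi-\psi)\Big),\\
(Q+N)_{\rm R}&=\Big(\beta_3^+\Pi_-+t_5\Pi_+;\ \ \alpha_3^+\Phi+t_6(\mathbb 1-\Phi);\ \ t_7\Pi_+\Big).
\end{aligned}
$$

The partial transpose of the second line is

$$
(Q+N)_{\rm R}^\Gamma=\Big(\tfrac{7t_5-5\beta_3^+}2\Phi+\tfrac{t_5+\beta_3^+}2(\mathbb 1-\Phi);\ \ \tfrac{7t_6-\alpha_3^+}6\Pi_-+\tfrac{5t_6+\alpha_3^+}6\Pi_+;\ \ 2t_7\Phi+\tfrac{t_7}2(\mathbb 1-\Phi)\Big).\tag{S7}
$$

Comparing coefficients, (P1) holds if we set

$$
\begin{gathered}
t_5=\frac{5\beta_3^++2\lambda\alpha_1^-}7,\qquad t_1=\frac{t_5+\beta_3^+}{2\lambda},\qquad
t_6=\frac{\alpha_3^++6\lambda\beta_1^-}7,\qquad t_2=\frac{5t_6+\alpha_3^+}{6\lambda},\\
t_7=\frac{\lambda\beta_2^-}2,\qquad t_4=\frac{\beta_2^-}4,\qquad t_3=\frac1{14}\Big(\frac{15}4\beta_2^--\alpha_2^-\Big).
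\end{gathered}
$$

All seven coefficients are affine in $s$ with positive slope. This needs checking only for $t_3$. The slope of $\alpha_2^-$ is at most $1$. As $\delta\to0$, the slope of $\beta_2^-$ tends to

$$
2\Big(1-\frac{5/6}{5/6+2/9}\Big)=\frac8{19},
$$

and $\frac{15}4\cdot\frac8{19}>1$. We now fix $\delta>0$ small enough for this step and for Section II B.

For every $\lambda>0$ we thus have $Q=sQ^{(0)}+Q^{(1)}$. Here $Q^{(0)}$ and $Q^{(1)}$ do not depend on $s$, the operator $Q^{(0)}\ge0$ has kernel exactly $\operatorname{ran}W$, and $Q^{(1)}W=0$. Also $Q\ge0$ for large $s$, since all $t_j$ are then positive.

We use the following form of Finsler's lemma [12], which follows by taking a Schur complement.

> If $A\ge0$, and the Hermitian matrix $Z$ has a positive definite compression to $\ker A$, then $sA+Z>0$ for all large $s$.

For (P2) and (P3) we need the tile-diagonal parts of $N$. They are

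$$
N_{\rm L}=\Big((1-2\delta)\Phi;\ \ \nu\delta\Pi_-;\ \ \nu(\tfrac56-\delta)\Phi+\tfrac\delta{15}\psi\Big),\qquad N_{\rm R}=(x\Pi_-;\ y\Phi;\ 0),
$$

where $x=\nu/(8-4\delta)>0$ and $y=\delta/(1+5\delta)>0$. In particular,

$$
2N_{\rm R}^\Gamma=\big(x(\mathbb 1-6\Phi);\ \tfrac y3F;\ 0\big).\tag{S8}
$$

Note also that $\langle w_0|N|w_0\rangle=1$ and $\langle w_k|N|w_k\rangle=\nu$ for $k\ge1$.

*Condition (P3).* Let $Z_+=N+(0\oplus2\lambda N_{\rm L}^\Gamma)$. It leaves each $\mathcal E_k$ and the range of $C$ invariant, so its compression to $\operatorname{ran}W$ is block diagonal. We have

$$
\langle w_0|Z_+|w_0\rangle=1+O(\lambda),\qquad\langle w_k|Z_+|w_k\rangle=\nu+O(\lambda)\quad(k\ge1).
$$

By (S3) and $\nu=\delta/30$,

$$
C_-Z_+C_-=2\lambda\Big(\frac\delta{90}-\frac\nu3\Big(\frac56-\delta\Big)\Big)C_-=\frac{\lambda\delta}{45}\Big(\frac16+\delta\Big)C_- .
$$

The compression is therefore positive definite for small $\lambda>0$. Finsler's lemma, applied to $Q^{(0)}$ and $Q^{(1)}+Z_+$, gives (P3) for large $s$.

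*Condition (P2).* Let $Z_-=-N-(2\lambda^{-1}N_{\rm R}^\Gamma\oplus0)$. Both $Q$ and $Z_-$ commute with $C$. On the range of $C$ we have $Z_-=0$ and $Q\ge0$. On the complement, the kernel of $Q^{(0)}$ is spanned by the $|w_k\rangle$. Each $\mathcal E_k$ is invariant under $Z_-$, and (S8) gives

$$
\langle w_0|Z_-|w_0\rangle=-1+\frac{5x(1-2\delta)}\lambda,\qquad
\langle w_k|Z_-|w_k\rangle=-\nu+\frac{y\delta}{3\lambda}\quad(k\ge1).
$$

Both are positive for small $\lambda$. Fix $\lambda\in(0,1)$ small enough for this step and the previous one. Finsler's lemma on the complement of $\operatorname{ran}C$ gives (P2) for large $s$.

*Condition (P4).* Define $Q'$ by (S6), with the same $s,t_1,\dots,t_4$ and with

$$
t_5'=\tfrac57\beta_3^+,\qquad t_6'=\tfrac17\alpha_3^+,\qquad t_7'=0 .
$$

Then $Q'W=0$ and $Q'_{\rm L}=Q_{\rm L}$, and $Q'\ge0$ for large $s$. The proof of (P2) applies unchanged, because $t_5'$ and $t_6'$ have positive slopes. By (S7),

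$$
(Q'+N)_{\rm R}^\Gamma=\big(\tfrac67\beta_3^+(\mathbb 1-\Phi);\ \ \tfrac27\alpha_3^+\Pi_+;\ \ 0\big).
$$

This is positive semi-definite and annihilates $W_{\rm L}=G_{\rm L}$.

Subtracting (S8) gives $(Q'-N)_{\rm R}^\Gamma$. It vanishes on the $\mathsf c$-tiles. It has eigenvalue $5x$ on $\Phi$ in tile $\mathsf a$, and $y/3$ on $\Pi_-$ in tile $\mathsf b$. Its other two eigenvalues tend to $+\infty$ with $s$. Choosing $s$ large enough for all the conditions above completes the proof. ∎

## III. Many levels: proof of Theorem 1

The objects in Proposition 6 are fixed once and for all. Any constant that depends only on them is called absolute.

### A. The state

Choose $\lfloor d_A/57\rfloor$ disjoint groups of basis vectors for Alice and $\lfloor d_B/57\rfloor$ for Bob. Their products form an array of $\ell$ mutually orthogonal cells. Put $r=\ell-1\ge2$. Number the cells $0,\dots,r$ row by row, reversing direction in each row. For $0\le i<r$, cells $i$ and $i+1$ then form a link, which we call link $i$. Write $\mathcal T_j$ and $\mathcal I_j$ for the two parts of cell $j$.

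For $0\le i<r$, define the following operators on link $i$, extended by zero elsewhere:

$$
N_i=\lambda^iN,\qquad W_i=W,\qquad Q_i=\begin{cases}\lambda^iQ,&i<r-1,\\ \lambda^iQ',&i=r-1.\end{cases}
$$

Set $N_r=0$, and let $W_r$ be $W_{\rm L}$ placed on cell $r$. Put

$$
K=\lambda^{-1}\big(\|Q\|_2+\|Q'\|_2+\|N\|_2\big).
$$

Define an unnormalised operator $\sigma$ by

$$
\sigma^\Gamma=(Q_0-N_0)_{\rm L}+\sum_{i=0}^{r-1}\Gamma^i\big[(Q_i-N_i)_{\rm R}+(Q_i-N_i)_{\rm o}\big]+K\sum_{j=0}^r\lambda^j\,\mathbb 1_{\mathcal I_j}.\tag{S9}
$$

In this formula each part of $Q_i-N_i$ stays in its place on link $i$. Each projector $\mathbb 1_{\mathcal I_j}$ is diagonal in the product basis, so it is invariant under $\Gamma$.

For $0\le k\le r$, define $P_k$ and $V_k$ by (S2), with $\sigma$ in place of $\rho$. Put $P_{-1}=\sigma$, which is the same formula with $N_{-1}=0$.

### B. Positivity and complementarity

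Fix $k$ with $-1\le k\le r$. Statements about $V_k$ refer to $k\ge0$, and congruences are modulo $2$.

The operators on link $i$ enter $P_k$ and $V_k$ untransposed when $i\equiv k$, and partially transposed otherwise. By (7), $P_k$ and $V_k$ are block diagonal with the following blocks.

**(i) The spaces $\mathcal T_i\oplus\mathcal T_{i+1}$ with $0\le i<r$ and $i\equiv k$.** For $i\ge1$, the term with index $i-1$ in (S9) contributes

$$
\lambda^{i-1}(Q-N)_{\rm R}^\Gamma=\lambda^i(Q-N)_{\rm L}-2\lambda^{i-1}N_{\rm R}^\Gamma
$$

on cell $i$, by (P1). For $i=0$, the first term of (S9) supplies $(Q-N)_{\rm L}$ instead. The only corrections and dual variables that meet this block have indices $i-1$, $i$ and $i+1$. Equation (S2) therefore gives:

| | $\lambda^{-i}P_k$ | $V_k$ |
|---|---|---|
| $k<i$ | $Q-N-(2\lambda^{-1}N_{\rm R}^\Gamma\oplus0)$ | $Y-2W-(2W_{\rm R}^\Gamma\oplus0)$ |
| $k=i$ | $Q$ | $Y-W$ |
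| $k>i$ | $Q+N+(0\oplus2\lambda N_{\rm L}^\Gamma)$ | $\mathbb 1$ |

For $i=0$ the first row does not occur. For $i=r-1$ the last row does not occur, and $Q'$ replaces $Q$; here we use $Q'_{\rm L}=Q_{\rm L}$. Every entry is positive semi-definite by Proposition 6.

**(ii) The spaces $\mathcal I_i\oplus\mathcal I_{i+1}$ with $0\le i<r$ and $i\not\equiv k$.** Here

$$
P_k=(Q_i\mp N_i)_{\rm o}^\Gamma+K\lambda^i(\mathbb 1\oplus\lambda\mathbb 1),
$$

with the upper sign for $k<i$ and the lower sign for $k>i$. The first term has operator norm at most $\|Q_i\mp N_i\|_2\le K\lambda^{i+1}$, so $P_k\ge0$. The operator $V_k$ equals $\mathbb 1-2W_{\rm o}^\Gamma$ for $k<i$ and $\mathbb 1$ for $k>i$. It is positive definite by (D2).

**(iii) The space $\mathcal T_0$, when $k$ is odd.** Here $V_k=\mathbb 1$. By (P1),

$$
P_{-1}=(Q-N)_{\rm L}^\Gamma=\lambda^{-1}(Q+N)_{\rm R}\ge0 .
$$

For $k\ge1$,

$$
P_k=\lambda^{-1}\big[(Q+N)_{\rm R}+2\lambda N_{\rm L}^\Gamma\big].
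$$

This is positive semi-definite, since the bracket is the right tile-diagonal part of the operator in (P3).

**(iv) The space $\mathcal T_r$, when $k\equiv r$.** For $k<r$,

$$
P_k=\lambda^{r-1}(Q'-N)_{\rm R}^\Gamma,\qquad V_k=\mathbb 1-2W_{\rm L}-2W_{\rm R}^\Gamma .
$$

For $k=r$,

$$
P_r=\lambda^{r-1}(Q'+N)_{\rm R}^\Gamma,\qquad V_r=\mathbb 1-W_{\rm L}.
$$

Both expressions for $P_k$ are positive semi-definite by (P4). The two expressions for $V_k$ are the left tile-diagonal parts of the operator in (D1) and of $Y-W$. The first is thus positive definite, and the second is positive semi-definite.

**(v) The remaining space.** This consists of any unpaired $\mathcal I_0$ or $\mathcal I_r$, together with the complement of all cells. On each of these pieces, $V_k=\mathbb 1$ and $P_k$ is a non-negative multiple of the identity.

It follows that $\sigma\ge0$, and that we have a primal chain for $\sigma$ and a dual chain, both of length $r$.

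For $k<r$, the operators $N_k$ and $W_k$ are supported on block (i) with $i=k$. Hence $N_kV_k=0$ by (D3), and $P_kW_k=0$ by (P1) or (P4). For $k=r$, we have $N_r=0$, and $P_rW_r=0$ by (P4).

Finally, each block of $X_k=V_k+W_k$ is one of the following:

- an identity, or $Y$;
- the operator in (D1), or its left tile-diagonal part;
- $\mathbb 1-2W_{\rm o}^\Gamma$, in one of the two arrangements of a link.

These are finitely many fixed positive definite matrices. So $M^{-1}\mathbb 1\le X_k\le M\mathbb 1$ for an absolute constant $M$, and all hypotheses of Lemma 5 hold.

### C. The gaps

Lemma 5 gives

$$
\chi_r(\sigma)=\kappa_r(\sigma)=\chi_\infty(\sigma)=\operatorname{Tr}\sigma+2\operatorname{Tr}N\sum_{i=0}^{r-1}\lambda^i .
$$

This number is positive, so $\sigma\ne0$. Let $\rho=\sigma/\operatorname{Tr}\sigma$. Both hierarchies are then exact on $\rho$ at level $r=\ell-1$.

The traces of the terms in (S9) decay geometrically. Hence $\chi_\infty(\sigma)\le T$ for an absolute constant $T$.

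Let $1\le q\le r-1=\ell-2$, so that $N_q=\lambda^qN$. Differences of logarithms are unchanged by normalisation, and $\log_2z\ge1-1/z$ for $z\ge1$. The first bound in (6) therefore gives

$$
E(\rho)-E_{\chi,q-1}(\rho)\ge\frac{2\operatorname{Tr}N}T\,\lambda^q .
$$

If $\kappa_q(\sigma)\ge2T$, then $E_{\kappa,q}(\rho)-E(\rho)\ge1$. Otherwise the second bound in (6) gives

$$
E_{\kappa,q}(\rho)-E(\rho)\ge\frac{\|N\|_2^2}{8M^3T^2}\Big(\frac\lambda{1+2M^2}\Big)^{2q}.
$$

Since $q\ge1$, each of these lower bounds is at least $\gamma^q$ for a sufficiently small absolute constant $\gamma$. This proves (4).

### D. Many copies

If $-A\le B\le A$, then $-A^{\otimes n}\le B^{\otimes n}\le A^{\otimes n}$ [1]. Hence $(S_i^{\otimes n})$ is a primal chain for $\sigma^{\otimes n}$, and $(X_i^{\otimes n})$ is a dual chain. They satisfy

$$
\operatorname{Tr}S_r^{\otimes n}=\operatorname{Tr}\sigma^{\otimes n}X_{-1}^{\otimes n}=\chi_\infty(\sigma)^n .
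$$

Every term in (S1) therefore vanishes. Two positive semi-definite operators whose product has zero trace have zero product, so the new chains are complementary.

Their correction at level $r$ is zero, because $S_r=S_{r-1}^\Gamma$. Their correction at level $q\le r-1$ is non-zero, because $\operatorname{Tr}S_q>\operatorname{Tr}S_{q-1}$. Lemma 5, with $M^n$ in place of $M$, now gives

$$
\chi_{q-1}(\sigma^{\otimes n})<\chi_\infty(\sigma)^n<\kappa_q(\sigma^{\otimes n}).
$$

This is (5), and the proof of Theorem 1 is complete. ∎

## IV. The local qubit case: proof of Proposition 4

Regard $\tau$ as a state on $\mathbb C^2\otimes\mathbb C^n$ with $n\ge3$. Then

$$
4\tau^\Gamma=|01\rangle\langle01|+|10\rangle\langle10|+H,\qquad H=\begin{pmatrix}0&1&0\\1&1&1\\0&1&1\end{pmatrix},
$$

where $H$ acts on the span of $|00\rangle,|11\rangle,|12\rangle$.

Since $\det H=-1$ and $\operatorname{Tr}H=2$, the matrix $H$ has exactly one negative eigenvalue, $-\mu$. Its first and third rows show that the corresponding unit eigenvector $z$ is proportional to $\big(1,-\mu,\mu/(1+\mu)\big)$. As $|H|=H+2\mu zz^\dagger$, we get $\langle00|\,|H|\,|12\rangle\ne0$. Consequently,

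$$
\langle02|\,|\tau^\Gamma|^\Gamma\,|10\rangle\ne0,\qquad\langle02|\,|\tau^\Gamma|^\Gamma\,|02\rangle=0 .
$$

A positive semi-definite matrix cannot have these two entries, so $|\tau^\Gamma|^\Gamma\not\ge0$.

Suppose that $\chi_1(\tau)=\chi_0(\tau)$, and let $S_0,S_1$ be optimal for $\chi_1$. Then $\operatorname{Tr}S_0=\operatorname{Tr}S_1=\|\tau^\Gamma\|_1$. The positive semi-definite operator $S_1-S_0^\Gamma$ has zero trace, so $S_0^\Gamma=S_1\ge0$.

Let $\Pi$ project onto the non-negative eigenspace of $\tau^\Gamma$. We have

$$
0=\operatorname{Tr}S_0-\|\tau^\Gamma\|_1=\operatorname{Tr}(S_0-\tau^\Gamma)\Pi+\operatorname{Tr}(S_0+\tau^\Gamma)(\mathbb 1-\Pi).
$$

Each term is the trace of a product of two positive semi-definite operators, so both products vanish. Thus $S_0=|\tau^\Gamma|$, which contradicts $S_0^\Gamma\ge0$.

We conclude that $E_N(\tau)<E_{\chi,1}(\tau)\le E(\tau)$, so $p_\chi(2,n)\ge1$. The reverse inequality is (2) with $d=2$. ∎
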